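# A Short Proof of the Polynomial-Time PAC Learnability of Parameterized Formal Graph Systems

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A formal graph system (FGS) defines a graph language by definite clauses over graph patterns. The main theorem of Shoudai, Matsumoto, Suzuki, Uchida and Miyahara states that the class $\mathcal{VH}\text{-}\mathcal{FGSL}_{*,\Delta}(m,s,t,r,w,d)$ is polynomial-time PAC learnable when its seven parameters are constants. We give a short proof based on one observation: every pattern that the learner needs arises from an example by a constant number of elementary edits. The proof uses neither VC dimension nor boundary representations, and it needs only $O(\varepsilon^{-1}\log(n/(\varepsilon\delta)))$ examples. Like the original proof, it uses the convention that variables stand for subgraphs of the example with few boundary vertices. We show that this convention holds automatically for connected graphs when ports are marked. We also show that it cannot be dropped, since the class would then contain an EXPTIME-hard language.

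***key words:*** *formal graph system, graph pattern, PAC learning, sample compression*

## 1. Introduction

Graph patterns describe how the graphs in a data set are assembled from parts. The formal graph systems of Uchida et al. [11] combine such patterns with recursion, as elementary formal systems do for strings. It is natural to ask which of these systems can be learned efficiently in the PAC model of Valiant [12].

Miyano et al. [7] proved that hereditary elementary formal systems with bounded parameters are polynomial-time PAC learnable. Shoudai et al. [10, Theorem 3] carried this over to variable-hereditary FGS languages of bounded degree. Their proof bounds the VC dimension by $O(n^w\log n+n^{rw})$, counts subgraphs by the boundary representations of Chiang et al. [2], and then counts head patterns to obtain a fitting algorithm. A later paper [9] studies clause systems with explicit interfaces under a different learning model. It also observes that the membership test of [10] does not need bounded treewidth.

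In this paper, one lemma about edits replaces all three counts. We keep two ideas from [7] and [10]: searching through systems built from the examples, and deciding membership by forward chaining. That small boundaries make graph parsing tractable is an older idea; see Lautemann [4]. Our probability estimate is the sample compression argument of Littlestone and Warmuth [5], which we give in full. The only external result in the learning proof is the isomorphism test of Luks [6].

The statement of the theorem needs one qualification. The proof in [10] assumes that, in deriving a graph $G$, it suffices to bind variables to connected subgraphs of $G$ with at most $w$ boundary vertices. This does not follow from the definitions there. Without such a convention, the class has no polynomial-time computable representation, so the literal statement fails in the learning framework of [10]. We prove the theorem under a weaker form of that assumption, for all values of the parameters and all distributions. Section 3 contains the whole proof. Section 4 examines the convention and is not used in Section 3.

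## 2. Preliminaries

### 2.1 Term Graph Pattern

Fix finite alphabets $\Sigma$ and $\Lambda$ of vertex labels and edge labels. A *graph* is finite and labeled, and its *size* is its number of vertices and edges. The arguments below apply to both simple graphs and multigraphs.

**Definition 1:** A *term graph* is a graph together with a set of *hyperedges*. Each hyperedge has a non-empty list of distinct vertices, called its *ports*, and is labeled by a *variable* whose *rank* is the length of that list. The degree of a vertex counts both edges and hyperedges. The *star term graph* $x[a_1,\dots,a_j]$ consists only of one hyperedge labeled $x$ and its ports, which are labeled $a_1,\dots,a_j$.

Isomorphisms preserve labels, variables and the order of ports.

**Definition 2:** A *fragment* $[f,\sigma]$ is a graph $f$ with a non-empty list $\sigma$ of distinct vertices, also called ports. A *substitution* $\theta$ binds variables to fragments with the matching number of ports. The graph $g\theta$ is obtained from a term graph $g$ by replacing each hyperedge with a fresh copy of its fragment and identifying the ports in order. The ports keep their labels from $g$.

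Thus $x[a_1,\dots,a_j]\theta$ is the fragment bound to $x$ with its ports relabeled. We identify fragments that are isomorphic apart from their port labels, since they have the same effect.

### 2.2 Formal Graph System

An *atom* is a predicate symbol applied to term graphs. An *FGS* is a finite set of *rules* $A\leftarrow B_1,\dots,B_j$ $(j\ge0)$, where the atom $A$ is the *head* and the atoms $B_i$ form the *body*. An FGS is *variable-hereditary* if every argument in a body is a star term graph of a variable occurring in the head of the same rule.

Throughout, $m,r,w,\Delta\ge1$ and $s,t,d\ge0$ are constants.

**Definition 3:** A *bounded pair* $(\Gamma,p)$ consists of a unary predicate symbol $p$ and a variable-hereditary FGS $\Gamma$ with

1. at most $m$ rules,
2. at most $s$ occurrences of variables in each head,
3. at most $t$ atoms in each body,
4. at most $r$ arguments for each predicate symbol,
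5. variables of rank at most $w$, and
6. term graphs of maximum degree at most $d$.

After renaming, we may take all predicate symbols from a fixed finite set, and all variables from a fixed set $X_0$ that has $s$ variables of each rank $1,\dots,w$.

**Definition 4:** A *proof tree* of $p(G)$ is a finite rooted tree whose nodes are labeled by pairs $(C,\theta)$, where $C\in\Gamma$ and $\theta$ binds exactly the variables of $C$. At the root, the head of $C\theta$ is isomorphic to $p(G)$. Each node has one child for each body atom of $C\theta$, and the instantiated head of that child is isomorphic to the atom, argument by argument. The language $GL(\Gamma,p)$ consists of the graphs $G$ for which $p(G)$ has a proof tree.

This is the usual ground form of the provability relation in [10]. The class $\mathcal{VH}\text{-}\mathcal{FGSL}_{k,\Delta}(m,s,t,r,w,d)$ consists of the languages $GL(\Gamma,p)$ of bounded pairs in which all graphs have treewidth at most $k$ and maximum degree at most $\Delta$. The subscript $*$ denotes the union over all $k$.

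### 2.3 Pieces of a Graph

A *boundary vertex* of a subgraph $f$ of $G$ is a vertex of $f$ incident with an edge of $G$ that is not in $f$.

**Definition 5:** A *piece* of $G$ is a fragment $[f,\sigma]$ with $|\sigma|\le w$ such that $f$ is a subgraph of $G$ with at most $w$ boundary vertices, and every connected component of $f$ contains a port. A proof tree of $p(G)$ is *local* if it binds variables only to pieces of $G$. Let $L(\Gamma,p)$ be the set of graphs $G$ of maximum degree at most $\Delta$ for which $p(G)$ has a local proof tree.

The proofs of Lemmas 3 and 6 of [10] bind variables only to connected subgraphs of $G$ with at most $w$ boundary vertices. All of these are pieces. Those proofs therefore rely on the following *locality convention*.

> **(L)** For every $G\in GL(\Gamma,p)$, the atom $p(G)$ has a local proof tree.

If (L) holds and all graphs in $GL(\Gamma,p)$ have maximum degree at most $\Delta$, then $GL(\Gamma,p)=L(\Gamma,p)$.

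We use the following theorem of Luks [6]: *for every fixed $D$, isomorphism of graphs of maximum degree at most $D$ is decidable in polynomial time.* It extends to labels and parallel edges by subdividing the edges and encoding the labels with bounded numbers of pendant vertices. Such a test is unavoidable, because the single rule $p(H)\leftarrow$ defines the graphs isomorphic to $H$.

### 2.4 Concept Learning

**Definition 6:** A learner receives $n\ge2$ and $\varepsilon,\delta\in(0,1)$. It draws independent examples from an unknown distribution on graphs of size at most $n$, each classified by a target language. The *error* of a hypothesis is the probability that it misclassifies a random example.

A class is *polynomial-time PAC learnable* if some learner runs in time polynomial in $n,1/\varepsilon,1/\delta$ and, for every target in the class and every distribution, outputs a hypothesis of error at most $\varepsilon$ with probability at least $1-\delta$. As in [10, Section 2.4], the representation of hypotheses must be *polynomial-time computable*: given a hypothesis and a graph, membership is decidable in polynomial time.

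## 3. Polynomial-Time Learnability of Variable-Hereditary FGS

### 3.1 Edits of an Example

**Definition 7:** An *edit* of a term graph is one of the following operations:

1. Delete an edge.
2. Delete a connected component.
3. Choose at most $w$ vertices and keep only the components containing them.
4. Relabel a vertex.
5. Add a hyperedge, labeled by a variable in $X_0$, on existing vertices.

Let $\mathcal E(G)$ be the set of term graphs obtained from $G$ by at most $(w\Delta+1+w)+s(2w\Delta+1)$ edits.

Let $G$ have size at most $n$. No edit adds a vertex or an edge, so there are $n^{O(1)}$ choices for each edit. The number of edits is bounded by a constant. Hence $\mathcal E(G)$ has $n^{O(1)}$ members and can be listed in polynomial time.

**Lemma 1:** Let $G$ have maximum degree at most $\Delta$.

(a) If $[f,\sigma]$ is a piece of $G$, then $f\in\mathcal E(G)$.

(b) If a rule of a bounded pair $(\Gamma,p)$ occurs in a local proof tree of $p(G)$, then each argument of its head is isomorphic to a member of $\mathcal E(G)$.

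*Proof.* (a) Delete the at most $w\Delta$ edges that meet $f$ but are not in $f$. Now $f$ is the union of the components that meet $\sigma$, and one more edit leaves exactly $f$.

(b) Let $g$ be a head argument at a node $(C,\theta)$. At the root, $g\theta\cong G$. At any other node, $g\theta$ is isomorphic to an instantiated star term graph of the parent, that is, to a piece with relabeled ports. In either case $g\theta$ has maximum degree at most $\Delta$, and by the proof of (a), a copy of it arises from $G$ by at most $w\Delta+1+w$ edits.

It remains to undo $\theta$. The term graph $g$ has at most $sw$ ports. Delete from $g\theta$ the at most $sw\Delta$ edges that meet a port and are not edges of $g$. This separates the underlying graph of $g$ from all other vertices. Each of those vertices was joined to a port by a path in its piece, so every component outside $g$ contains an end of a deleted edge. The other end of that edge is in $g$, so there are at most $sw\Delta$ such components. Delete them, and add the at most $s$ hyperedges of $g$. □

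### 3.2 Polynomial-Time Membership

**Lemma 2:** Given a bounded pair $(\Gamma,p)$ and a graph $G$, one can decide in polynomial time whether $G\in L(\Gamma,p)$.

*Proof.* Reject $G$ if it has a vertex of degree greater than $\Delta$. Otherwise, list its pieces by testing Definition 5 on every $f\in\mathcal E(G)$ and every list $\sigma$ of at most $w$ vertices. By Lemma 1(a), no piece is missed.

Form all instances $C\theta$ in which $C\in\Gamma$ and the at most $s$ variables of $C$ are bound to pieces. There are polynomially many instances, and their arguments have polynomial size and maximum degree at most $(d+1)\Delta$. Use Luks's test to identify isomorphic atoms among these instances and $p(G)$.

Now declare the head of an instance true whenever all its body atoms have been declared true, and repeat until nothing changes. Each instance is applied at most once. By induction, an atom is declared true exactly when it has a proof tree made of these instances. Accept if and only if $p(G)$ is declared true. □

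### 3.3 Main Theorem

**Theorem 1:** The class of all languages $L(\Gamma,p)$ of bounded pairs is polynomial-time PAC learnable from $O(\varepsilon^{-1}\log(n/(\varepsilon\delta)))$ examples, with hypotheses in the same class. In particular, $\mathcal{VH}\text{-}\mathcal{FGSL}_{*,\Delta}(m,s,t,r,w,d)$ is polynomial-time PAC learnable under the convention (L).

*Proof.* Put $\ell=mr$ and draw examples $G_1,\dots,G_N$, where $N$ is chosen below. For a tuple $I\in\{1,\dots,N\}^\ell$, let $\mathcal H_I$ be the set of bounded pairs whose head arguments all lie in $\bigcup_{i\in I}\mathcal E(G_i)$. Such a pair has at most $\ell$ head arguments, and there are only constantly many choices for its predicate symbols and bodies. Hence $|\mathcal H_I|\le n^b$ for a constant $b$.

The learner searches all the sets $\mathcal H_I$ and outputs the first pair $(\Gamma,p)$ for which $L(\Gamma,p)$ is consistent with the examples. By Lemma 2, this takes time polynomial in $N$ and $n$, and the representation is polynomial-time computable.

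*Claim 1.* The search succeeds.

Let $L(\Gamma_*,p)$ be the target. Choose a local proof tree for each positive example, and let $\Gamma_0\subseteq\Gamma_*$ be the possibly empty set of rules used in these trees. Then $L(\Gamma_0,p)$ contains every positive example and is contained in the target, so it is consistent. By Lemma 1(b), each of the at most $\ell$ head arguments of $\Gamma_0$ has a copy in some $\mathcal E(G_i)$. Thus a copy of $(\Gamma_0,p)$ lies in some $\mathcal H_I$. (*End of Proof of Claim* 1)

*Claim 2.* The probability that the output has error greater than $\varepsilon$ is at most $N^\ell n^b e^{-\varepsilon(N-\ell)}$.

Fix $I$ and condition on the examples indexed by $I$. This determines $\mathcal H_I$ and leaves at least $N-\ell$ independent examples. A member of $\mathcal H_I$ with error greater than $\varepsilon$ is consistent with them with probability at most $e^{-\varepsilon(N-\ell)}$. Sum over the members of $\mathcal H_I$, remove the conditioning, and sum over the $N^\ell$ tuples. (*End of Proof of Claim* 2)

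The inequality $y\le e^y$ with $y=\varepsilon N/(2\ell)$ gives $N^\ell\le(2\ell/\varepsilon)^\ell e^{\varepsilon N/2}$. The bound in Claim 2 is therefore at most $\delta$ for

$$N=\left\lceil\frac2\varepsilon\left(\ell\ln\frac{2e\ell}{\varepsilon}+b\ln n+\ln\frac1\delta\right)\right\rceil .$$

This proves the first assertion. The second follows because, under (L), each target $GL(\Gamma,p)$ equals $L(\Gamma,p)$. □

**Remark 1:** One may instead read the restriction in [10] as part of the definition of the generated language. The same proof then applies with only connected pieces allowed.

**Remark 2:** Our hypothesis obeys the same six bounds as the target and is evaluated as $L(\Gamma,p)$. We do not claim that its unrestricted language $GL(\Gamma,p)$ obeys the degree and treewidth bounds. The search in [10] is stated to range only over pairs that obey them, but no test for this is given. Any such test could be added to our search without affecting Claims 1 and 2, since both bounds pass from $\Gamma_*$ to its subset $\Gamma_0$.

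## 4. The Locality Convention

### 4.1 FGS with Marked Ports

An FGS usually passes ports from one rule to the next by giving them special labels. Fix $M\subseteq\Sigma$, and call a vertex *marked* if its label is in $M$.

**Definition 8:** A bounded pair has *marked ports* if

1. every vertex of every body argument is marked, and
2. for each predicate symbol $q$ and position $j$, all term graphs occurring as the $j$th argument of $q$ have the same number of marked vertices.

A hyperedge replacement grammar [3] takes this form when the $i$th external vertex of each production receives an $i$th special label. Definition 8 also allows repeated variables and predicates with several arguments. The marks play the role of the interfaces in [9].

**Proposition 1:** Let $(\Gamma,p)$ have marked ports, and let $G$ be a connected graph with no marked vertex. Then every proof tree of $p(G)$ is local.

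*Proof.* We show, from the root downwards, that each head argument $g$ at a node $(C,\theta)$ has the following property.

> ($*$) All marked vertices of $g\theta$ belong to $g$. Moreover, apart from the labels of these vertices, $g\theta$ can be identified with a subgraph of $G$ whose boundary vertices are all marked.

This holds at the root, where $g\theta\cong G$. Suppose that it holds at a node, and let $\theta$ bind $x$ to $[f,\sigma]$. Choose a head argument $g$ containing $x$, and a corresponding copy of $f$ in $g\theta$. The non-port vertices of this copy lie outside $g$, so they are unmarked. They therefore have the same labels and incident edges in $f$ as in $G$, and only ports can be boundary vertices of $f$. A component of $f$ without a port would be a component of $G$ that misses the ports, contrary to connectedness. Hence $[f,\sigma]$ is a piece.

If $x[a_1,\dots,a_j]$ is a body argument, then the marked vertices of its instance are exactly its $j$ ports. By condition 2, the corresponding head argument of the child already has $j$ marked vertices, so it contains all of them. Thus ($*$) holds at the child. □

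Consequently, (L) holds for every pair with marked ports that generates only connected, unmarked graphs. For these languages, Theorem 1 needs no convention.

### 4.2 A Hard Language of Paths

Without marks, successive rules can choose unrelated ports and relabel them. This is enough to simulate a space-bounded machine in the standard way.

**Theorem 2:** For some $\Sigma$ and $m$, and with $|\Lambda|=1$, the class $\mathcal{VH}\text{-}\mathcal{FGSL}_{1,2}(m,2,2,1,2,2)$, taken without (L), contains an EXPTIME-hard language.

*Proof.* Every language decidable in time $2^{O(n)}$ is accepted by an alternating Turing machine in linear space [1]. By padding, some such language is EXPTIME-complete. Fix a one-tape machine for it that stays within its input and two end markers. We may assume that a universal step branches into two states without writing or moving, and that an existential step writes a symbol and moves by one cell.

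Encode a configuration as a path. The label of the $i$th vertex records $i\bmod3$, the $i$th tape symbol, and the state if that cell is scanned. Let $\Sigma$ consist of these labels and a new label $\#$.

In the rules below, $x$ has rank 2, and $y,z$ have rank 1. The symbol $[\#]$ denotes a single vertex labeled $\#$, and $\sim$ joins two vertices by an edge. The labels $a,b,a',b',a''$ differ from $\#$.

$$\begin{aligned}
&\text{(R1)}&& acc(y[a])\leftarrow\\
&\text{(R2)}&& acc(y[a])\leftarrow acc(y[a']),\ acc(y[a''])\\
&\text{(R3)}&& acc(x[a,b])\leftarrow acc(x[a',b']),\ adj(x[\#,\#])\\
&\text{(R4)}&& adj(y[\#]\sim z[\#])\leftarrow\\
&\text{(R5)}&& path([\#])\leftarrow\\
&\text{(R6)}&& path([\#]\sim y[a])\leftarrow path(y[\#])\\
&\text{(R7)}&& p(y[a])\leftarrow path(y[\#]),\ acc(y[a])
\end{aligned}$$

Include (R1) when $a$ carries an accepting state, and (R2) when a universal step changes $a$ into $a'$ and $a''$. Include (R3) when an existential step changes the labels $a,b$ of the scanned cell and the entered cell into $a',b'$. The residues modulo 3 distinguish left from right. Include (R6) and (R7) for all $a\ne\#$. This is a fixed variable-hereditary FGS $\Gamma$ with the stated parameters.

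By induction, $path(H)$ is provable exactly when $H$ is a path in which one end, and no other vertex, has the label $\#$. Hence $GL(\Gamma,p)$ consists of paths and belongs to the stated class.

Let $H$ encode a configuration. Matching $y[a]$ or $x[a,b]$ against $H$ binds the variable to all of $H$ and selects vertices with the given labels. Each body atom relabels just these vertices. In (R3), the atom with predicate $adj$ is provable exactly when the two selected vertices are adjacent. Thus (R1)–(R3) reproduce the inductive definition of acceptance. It follows that $acc(H)$, and hence $p(H)$, is provable exactly when the machine accepts from $H$. Mapping an input to its initial configuration is the required reduction. □

Since $\mathrm P\ne\mathrm{EXPTIME}$, this language has no name in any polynomial-time computable representation. So Lemma 5 of [10] fails on the literal reading. So does Theorem 3 of [10], as a statement about learning with such a representation of the class.

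Hypotheses from another class do not help unless $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$. Indeed, Schapire [8] proved that every concept in a class that is polynomial-time PAC learnable with polynomially evaluable hypotheses is computed by circuits of polynomial size.

## 5. Conclusion

We proved the PAC learnability theorem of [10] under the locality convention on which its original proof relies, and showed that the convention cannot simply be removed. One list of edited examples supplies both the fragments for the membership test and the patterns for the hypothesis. The sample size depends only logarithmically on the size of the graphs, and treewidth plays no part. We leave open whether an efficient learner can also guarantee that the unrestricted language of its hypothesis obeys the degree and treewidth bounds.
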